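# On a Short Proof of the Loss Probability Bounds for Norm-Constrained Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gotoh and Takeda bounded the probability that the loss of a norm-constrained portfolio exceeds a fixed threshold, in terms of the empirical value-at-risk (VaR) and conditional value-at-risk (CVaR). Their bounds assume independent, identically distributed returns of bounded Euclidean norm, and rest on a margin bound quoted from statistical learning theory. In this paper, we give a short, self-contained proof under the same assumptions. First, a three-term recursion over the observations is derived by expanding a square. Second, Markov's inequality turns the recursion into a margin bound. Third, one substitution gives both the upper and the lower VaR bound, with the unspecified constant of the original theorem equal to one. No covering number, symmetrization, contraction principle or random perturbation is needed.

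**Keywords:** portfolio optimization; norm constraint; VaR (value-at-risk); CVaR (conditional value-at-risk); generalization error bound; perceptron

## 1 Introduction

A portfolio is chosen from past returns and judged on future ones. When the assets are many and the observations few, the two performances can differ widely, and a constraint on the norm of the portfolio is a well-known remedy (DeMiguel et al. 2009).

Gotoh and Takeda (2011) gave a nonparametric justification of this remedy. For independent, identically distributed (i.i.d.) bounded returns, their Theorem 1 bounds the probability of a loss above a fixed threshold by means of the empirical VaR. The bound involves the norm of the portfolio but not the number of assets. Their proof reduces the statement to a margin bound for linear classifiers, quoted from Bartlett (1998) and Williamson, Smola and Schölkopf (2001). The whole difficulty lies in that bound, which must hold for all weight vectors at once.

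Three routes to such bounds are standard. The first introduces a second, "ghost" sample and counts a cover of the linear functions on the doubled sample (Bartlett 1998, Zhang 2002). The second uses Rademacher complexity (Koltchinskii and Panchenko 2002, Bartlett and Mendelson 2002, Kakade, Sridharan and Tewari 2008). The third, which is the shortest we know, adds Gaussian noise to the weights, applies a PAC-Bayesian inequality, and then bounds the effect of removing the noise (Langford and Shawe-Taylor 2002, McAllester 2003, Biggs and Guedj 2022).

On the other hand, the perceptron analysis of Novikoff (1962) is entirely elementary, and it supplies the only geometric fact used below. It gives short generalization proofs for the *output* of the perceptron (see Moran et al. 2018), but a theorem about every portfolio needs more. The closest earlier works pass from mistake bounds to uniform bounds through covers. Zhang (2002) builds covers of linear classes from mistake bounds. Ben-David, Pál and Shalev-Shwartz (2009) build a family of experts by branching at the possible mistakes, and Rakhlin, Sridharan and Tewari (2015) and Alon et al. (2021) combine such families with symmetrization. We borrow the idea of branching. We also use the wealth of a bettor as a measure of deviation, which Jang et al. (2023), for example, combine with the PAC-Bayesian method.

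The contributions of this paper are as follows:

- We apply the perceptron step directly to a discounted supremum over all weight vectors. The same step handles the observations and the unknown distribution, so that one induction replaces the ghost sample, the cover and its counting. We have not found this recursion in the literature.

- For bounded i.i.d. returns and a fixed threshold, we deduce Theorem 1 of Gotoh and Takeda (2011) in full, with their constant $c$ equal to $1$. The upper and lower bounds hold on one event, for all confidence levels and all norm bounds. Their tracking error bounds follow in the same way for a nonnegative threshold.

What is new is the proof. Margin bounds of this order, and sharper ones, are already known.

The paper is organized as follows. Section 2 proves the recursion and the margin bound, and compares the argument with earlier ones. Sections 3 and 4 state the results for VaR and CVaR and for tracking portfolios. Section 5 concludes, and the Appendix carries out the substitutions that yield the theorems.

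## 2 A Recursive View on the Margin Bound

### 2.1 The Recursion

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1\{\cdot\}$ is an indicator. Let $X_1,\dots,X_T$ be independent draws from a distribution $P$ on the closed unit ball of $\mathbb R^N$. For $w\in\mathbb R^N$, define

$$q(w):=P\{x: w^\top x\ge 0\},\qquad q^T(w):=\frac1T\,|\{t: w^\top X_t>-2\}|,$$

$$d_t(w):=q(w)-\mathbf 1\{w^\top X_t>-2\}\in[-1,1].$$

The gap between the levels $0$ and $-2$ is the margin. Our aim is to bound $q(w)-q^T(w)=\frac1T\sum_t d_t(w)$ for all $w$ at once.

The idea is to compare $w$ with a fixed vector $v$, used at the middle level $-1$. If the comparison fails at a point $x$, then one of $v\pm x$ is closer to $w$ than $v$ is.

**Proposition 1** *For any $u\in[0,1]$ and $\varepsilon\in(0,1]$,*

$$\mathbb E\Big[\sup_{w}\ \varepsilon^{\|w\|^2}\prod_{t=1}^T\big(1+u\,d_t(w)\big)\Big]\le(1+2\varepsilon)^T. \tag{1}$$

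**Proof.** For $v\in\mathbb R^N$ and $t=1,\dots,T+1$, put

$$M_t(v):=\sup_w\ \varepsilon^{\|w-v\|^2}\prod_{s=t}^T\big(1+u\,d_s(w)\big),$$

so that $M_{T+1}\equiv1$ and the left-hand side of (1) is $\mathbb E M_1(0)$. Fix $v$ and $t\le T$, and let

$$\xi:=P\{x:v^\top x>-1\}-\mathbf 1\{v^\top X_t>-1\}.$$

This variable has mean zero and satisfies $1+u\xi\ge0$.

Take any $w$ and write $z:=w-v$. If $w^\top x\ge0$, then $v^\top x>-1$ or $z^\top x\ge1$. If $v^\top X_t>-1$, then $w^\top X_t>-2$ or $-z^\top X_t\ge1$. Hence

$$1+u\,d_t(w)\le(1+u\xi)+\int\mathbf 1\{z^\top x\ge1\}\,P(dx)+\mathbf 1\{-z^\top X_t\ge1\}. \tag{2}$$

Next, $\|x\|\le1$ and $z^\top x\ge1$ imply $\|z-x\|^2\le\|z\|^2-1$. Thus, for every $x$ in the unit ball,

$$\mathbf 1\{z^\top x\ge1\}\,\varepsilon^{\|z\|^2}\le\varepsilon\cdot\varepsilon^{\|z-x\|^2}. \tag{3}$$

Multiply (2) by the nonnegative number $\varepsilon^{\|z\|^2}\prod_{s>t}(1+u\,d_s(w))$. Apply (3) under the integral and at $x=-X_t$, and take the supremum over $w$. This gives

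$$M_t(v)\le(1+u\xi)\,M_{t+1}(v)+\varepsilon\int M_{t+1}(v+x)\,P(dx)+\varepsilon\,M_{t+1}(v-X_t). \tag{4}$$

The random function $M_{t+1}$ is independent of $X_t$. Taking expectations, we obtain

$$\sup_v\mathbb E M_t(v)\le(1+2\varepsilon)\sup_v\mathbb E M_{t+1}(v),$$

and (1) follows by induction. □

**Remark 1** *The expectations above are well defined. By Fatou's lemma, $q$ is upper semicontinuous. Hence the expression maximized in $M_t(v)$ is jointly upper semicontinuous in $w$, $v$ and the data, and its supremum over $\|w\|\le k$ is upper semicontinuous in $v$ and the data. Letting $k\to\infty$ shows that $M_t$ is Borel measurable. Also, $0\le M_t\le2^T$.*

### 2.2 The Margin Bound

**Proposition 2** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathbb R^N$ satisfies*

$$q(w)\le q^T(w)+\sqrt{\frac2T\Big\{(\|w\|^2+1)\ln T+3+\ln\frac1\delta\Big\}}. \tag{5}$$

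**Proof.** Let $S$ be the sum, over $j=1,\dots,T$, of the suprema in (1) with $\varepsilon=1/T$ and $u=\tanh(j/T)$. Then $\mathbb ES\le T\mathrm e^2$. By Markov's inequality, $S\le T\mathrm e^2/\delta$ with probability at least $1-\delta$.

On this event, take any $w$ with $\Delta:=q(w)-q^T(w)>0$, and put $\lambda:=\lceil T\Delta\rceil/T\in\{1/T,\dots,1\}$. For $d\in[-1,1]$, convexity and $\cosh\lambda\le\mathrm e^{\lambda^2/2}$ give

$$\mathrm e^{\lambda d}\le\cosh\lambda+d\sinh\lambda\le\mathrm e^{\lambda^2/2}(1+d\tanh\lambda).$$

Multiplying these inequalities for $d=d_1(w),\dots,d_T(w)$, we get

$$\ln S+\|w\|^2\ln T\ \ge\ T\Big(\lambda\Delta-\frac{\lambda^2}2\Big)=\frac T2\big(\Delta^2-(\lambda-\Delta)^2\big)\ \ge\ \frac{T\Delta^2}2-1.$$

Since $\ln S\le\ln T+2+\ln(1/\delta)$, this is (5). □

### 2.3 Relation to Earlier Proofs

Table 1 lists what each route needs when it is written out without quoting a generalization bound.

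**Table 1: Ingredients of Proofs of the Margin Bound**

| Route | Auxiliary objects | Steps |
|---|---|---|
| Covering numbers | ghost sample, cover | symmetrization; construction and counting of the cover; Hoeffding's inequality; union over the cover and the margins |
| Rademacher complexity | ramp loss, ghost sample, random signs | bounded differences inequality; symmetrization; contraction; complexity of the linear class; union over the margins |
| PAC-Bayes | Gaussian prior and posterior | exponential moment for a fixed classifier; Markov's inequality; change of measure; Gaussian relative entropy; Gaussian tail estimate to remove the noise |
| This paper | discounted supremum $M_t$ | recursion (4); chord bound for the exponential; Markov's inequality for a sum of $T$ terms |

The chord bound is the calculus step behind the inequality of Hoeffding (1963). That step and Markov's inequality are needed, explicitly or implicitly, even in the usual proof for a single fixed $w$. The real comparison is therefore in how uniformity over $w$ is obtained. Here it comes from (2)–(4), which use only the expansion of a square and linearity of expectation. The vector $w$ is never replaced by a discretized or randomized one, so there is no approximation error to estimate and no noise level to tune. This is the sense in which we regard the proof as simpler than the PAC-Bayesian one.

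## 3 Norm-Constrained VaR and CVaR

### 3.1 Empirical VaR and CVaR

Let $\mathcal R$ be the random return vector of $n$ assets, and let $f(\pi,\mathcal R):=-\mathcal R^\top\pi$ be the loss of a portfolio $\pi\in\mathbb R^n$. The sign is immaterial, since $\pi$ will range over a ball. Given observations $R_1,\dots,R_T$ and $\beta\in(0,1)$, the empirical VaR and CVaR (Rockafellar and Uryasev 2002) are

$$\alpha^T_\beta(\pi):=\min\big\{a:\ |\{t:f(\pi,R_t)\le a\}|\ge\beta T\big\},$$

$$\phi^T_\beta(\pi):=\min_a\Big\{a+\frac1{(1-\beta)T}\sum_{t=1}^T[f(\pi,R_t)-a]^+\Big\},$$

where $[x]^+:=\max\{x,0\}$. By definition, $\alpha:=\alpha^T_\beta(\pi)$ is one of the observed losses, and

$$\frac1T|\{t:f(\pi,R_t)>\alpha\}|\le1-\beta,\qquad\frac1T|\{t:f(\pi,R_t)<\alpha\}|\le\beta. \tag{6}$$

In particular, at least $(1-\beta)T$ losses are no less than $\alpha$. The function minimized in $\phi^T_\beta(\pi)$ is therefore at least $a+[\alpha-a]^+\ge\alpha$, so that

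$$\alpha^T_\beta(\pi)\le\phi^T_\beta(\pi). \tag{7}$$

### 3.2 Generalization Error Bounds

For $a\ne\theta$, write

$$G(a):=\sqrt{\frac2T\left\{\frac{4(C^2+1)(B_R^2+\theta^2)\log_2(2T)}{(a-\theta)^2}+\ln\frac2{\delta\mathrm e}\right\}}.$$

Below, $\mathbb P$ refers to a new return $\mathcal R$, with the observations held fixed.

**Theorem 1** *Fix $\theta\in\mathbb R$, $B_R>0$ and $\delta\in(0,1)$. Suppose that $\|\mathcal R\|\le B_R$ and that $R_1,\dots,R_T$ are independent copies of $\mathcal R$. With probability at least $1-\delta$, the following hold simultaneously for all $\beta\in(0,1)$, all $C>0$ and all $\pi$ with $\|\pi\|\le C$:*

$$\mathbb P\{f(\pi,\mathcal R)>\theta\}\le(1-\beta)+G\big(\alpha^T_\beta(\pi)\big)\qquad\text{if }\alpha^T_\beta(\pi)<\theta, \tag{8}$$

$$\mathbb P\{f(\pi,\mathcal R)>\theta\}\ge(1-\beta)-G\big(\alpha^T_\beta(\pi)\big)\qquad\text{if }\alpha^T_\beta(\pi)>\theta. \tag{9}$$

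**Corollary 1** *Under the assumptions of Theorem 1 and on the same event, whenever $\|\pi\|\le C$ and $\phi^T_\beta(\pi)<\theta$,*

$$\mathbb P\{f(\pi,\mathcal R)>\theta\}\le(1-\beta)+G\big(\phi^T_\beta(\pi)\big). \tag{10}$$

Theorem 1 is proved in the Appendix. Corollary 1 follows from (7) and (8), because $G$ is increasing to the left of $\theta$.

Inequalities (8)–(10) are inequalities (12)–(14) of Gotoh and Takeda (2011) with $c=1$, and so they imply those for every $c\ge1$. Since the event does not depend on $\beta$ or $C$, both may be tuned on the same observations. The threshold $\theta$ must be chosen beforehand.

## 4 Application to Tracking Portfolio

Let $\mathcal I$ be the return of a target index. In this section the loss is the tracking error $|\mathcal I-\mathcal R^\top\pi|$, and $\alpha^T_\beta$ and $\phi^T_\beta$ are defined from its observed values. Let $H(a)$ be $G(a)$ with $B_R^2+\theta^2$ replaced by $(B_R+\theta)^2$.

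**Theorem 2** *Fix $\theta\ge0$, $B_R>0$ and $\delta\in(0,1)$. Suppose that $\|(\mathcal I,\mathcal R)\|\le B_R$ and that $(I_1,R_1),\dots,(I_T,R_T)$ are independent copies of $(\mathcal I,\mathcal R)$. With probability at least $1-\delta$, the following hold simultaneously for all $\beta\in(0,1)$, all $C>0$ and all $\pi$ with $\|\pi\|\le C$:*

$$\mathbb P\{|\mathcal I-\mathcal R^\top\pi|>\theta\}\le(1-\beta)+2H\big(\alpha^T_\beta(\pi)\big)\qquad\text{if }\alpha^T_\beta(\pi)<\theta, \tag{11}$$

$$\mathbb P\{|\mathcal I-\mathcal R^\top\pi|>\theta\}\ge(1-\beta)-2H\big(\alpha^T_\beta(\pi)\big)\qquad\text{if }\alpha^T_\beta(\pi)>\theta. \tag{12}$$

**Corollary 2** *Under the assumptions of Theorem 2 and on the same event, (11) holds with $\phi^T_\beta(\pi)$ in place of $\alpha^T_\beta(\pi)$ in both the bound and its condition.*

The proof of Theorem 2 is in the Appendix, and Corollary 2 again follows from (7).

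## 5 Concluding Remarks

For bounded i.i.d. returns, we have derived the loss probability bounds of Gotoh and Takeda from the single recursion (4). The recursion also explains why the number of assets does not appear. Each step of the comparison vector toward $w$ lowers the squared distance by at least one, in any dimension.

Our argument keeps the logarithmic factor of the original theorem. The Rademacher approach removes it, and Larsen and Schalburg (2025) determine the optimal order of uniform margin bounds by a considerably longer argument. Hanneke and Kontorovich (2026) give a sharp bound for the output of the hard-margin support vector machine. We do not know whether a recursion as short as (4) can reach such results.

## A Proof of Theorems

**On the Form of the Bound.** If $K\ge\|w\|^2\ge4$, then $(K+1)\ln T\le\frac54K\ln T\le K\log_2T$ and $3\le K-1$. Hence (5) implies

$$q(w)\le q^T(w)+\sqrt{\frac2T\Big\{K\log_2(2T)+\ln\frac1{\delta\mathrm e}\Big\}}. \tag{13}$$

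**Proof of Theorem 1.** Put $b:=\sqrt{B_R^2+\theta^2}$. Apply Proposition 2 to $X:=(\mathcal R,\theta)/b$ and its copies $X_t:=(R_t,\theta)/b$, and work on the resulting event. Given $\beta$, $C$ and $\pi$ with $\|\pi\|\le C$ and $\alpha:=\alpha^T_\beta(\pi)\ne\theta$, let

$$w:=\frac{2b}{\alpha-\theta}\,(\pi,1),\qquad\text{so that}\qquad w^\top X=2\,\frac{f(\pi,\mathcal R)-\theta}{\theta-\alpha}.$$

Then $\|w\|^2\le K:=4(C^2+1)b^2/(\alpha-\theta)^2$. Since $\alpha$ is an observed loss, $w^\top X_t=-2$ for some $t$, and thus $\|w\|\ge2$. Therefore (13) gives $q(w)\le q^T(w)+G(\alpha)$.

If $\alpha<\theta$, then $q(w)=\mathbb P\{f(\pi,\mathcal R)\ge\theta\}$, and $q^T(w)$ is the fraction of observed losses above $\alpha$. By (6) this fraction is at most $1-\beta$, which proves (8).

If $\alpha>\theta$, then $q(w)=\mathbb P\{f(\pi,\mathcal R)\le\theta\}$, and $q^T(w)$ is the fraction of observed losses below $\alpha$. By (6) this fraction is at most $\beta$, which proves (9). □

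**Proof of Theorem 2.** Put $b:=B_R+\theta$. Apply Proposition 2, with $\delta/2$ in place of $\delta$, to each of the two vectors $X^\pm:=(\pm\mathcal I-\theta,\mp\mathcal R)/b$. Both lie in the unit ball. Work on the intersection of the two events.

Given $\beta$, $C$ and $\pi$ with $\|\pi\|\le C$ and $\alpha:=\alpha^T_\beta(\pi)\ne\theta$, write $\mathcal E:=\mathcal I-\mathcal R^\top\pi$, and let $\mathbb P^T$ denote empirical frequency. Set

$$w:=\frac{2b}{\theta-\alpha}\,(1,\pi),\qquad\text{so that}\qquad w^\top X^\pm=2\,\frac{\pm\mathcal E-\theta}{\theta-\alpha}.$$

Since $\alpha$ is an observed value of $|\mathcal E|$, we have $w^\top X^\pm_t=-2$ for some $t$ and one of the signs. Hence $4\le\|w\|^2\le4(C^2+1)b^2/(\alpha-\theta)^2$. For each sign, (13) now gives

$$\mathbb P\{\pm\mathcal E>\theta\}\le\mathbb P^T\{\pm\mathcal E>\alpha\}+H(\alpha)\qquad\text{if }\alpha<\theta,$$

$$\mathbb P\{\pm\mathcal E>\theta\}\ge\mathbb P^T\{\pm\mathcal E\ge\alpha\}-H(\alpha)\qquad\text{if }\alpha>\theta,$$

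where the second line is obtained by taking complements. In the first line $\alpha\ge0$, and in the second $\alpha>\theta\ge0$, so the events for the two signs are disjoint. Adding over the signs and applying (6) to $|\mathcal E|$ yields (11) and (12). □
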